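# A short proof that training neural networks with small squared error is infeasible

Claude

*Autonomous unpublished manuscript*

## Abstract

Vu proved that, for three classes of two-layer networks with positive output weights, it is NP-hard to bring the root mean squared training error within a certain threshold of its infimum. Beyond two nodes, his thresholds decrease with the input dimension. We derive all cases of his theorem from one reduction, which starts from independent sets in graphs of degree at most three. The reduction treats step and sigmoid nodes alike, and works for any number of nodes. Its thresholds do not depend on the dimension, as Vu conjectured, and no Lipschitz condition is needed.

## 1 Introduction

Let $(X_i,Y_i)$, $i=1,\dots,M$, be a data set with $X_i\in R^d$ and $Y_i\in R$, repetitions allowed. For a network $f$ in a class $\mathcal F$, put

$$\|E_f\|=\Big(\frac1M\sum_{i=1}^M (f(X_i)-Y_i)^2\Big)^{1/2},\qquad e_{\mathcal F}=\inf_{f\in\mathcal F}\|E_f\|.$$

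The *relative error* of $f$ is $\|E_f\|-e_{\mathcal F}$. A training algorithm reads a data set, whose dimension is part of the input, and writes down the weights of a network in $\mathcal F$. Jones asked the following (see [12]).

**Question.** *Can every prescribed positive relative error be reached in polynomial time?*

**Definition.** *We call $\epsilon>0$ a threshold of $\mathcal F$ if finding a network in $\mathcal F$ with relative error below $\epsilon$ is NP-hard.*

Vu [12] answered the question negatively by giving thresholds for these classes:

- $\mathcal F_n$, the functions $\frac1n\sum_{i=1}^n \mathrm{step}(a_i\cdot x-b_i)$;
- $\mathcal F'_n$, the functions $\sum_{i=1}^n c_i\,\mathrm{step}(a_i\cdot x-b_i)$;
- $\mathcal G_n$, the functions $\sum_{i=1}^n c_i\,\phi_i(a_i\cdot x-b_i)$.

Here $a_i\in R^d$, $b_i\in R$ and $c_i>0$, and step is the indicator function of $(0,\infty)$. The $\phi_i$ are sigmoids, by which we mean nondecreasing functions with limits $0$ at $-\infty$ and $1$ at $+\infty$. Vu also imposes Lipschitz conditions, whose details he defers to a longer manuscript. We allow the $\phi_i$ to be arbitrary sigmoids, either fixed in advance or chosen by the algorithm from any nonempty family. Any such extra condition is therefore covered.

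**Main Theorem.** *There is an absolute constant $\zeta>0$ such that, for every $n\ge1$,*

*(a) $\zeta$ is a threshold of $\mathcal F'_n$ and of $\mathcal G_n$;*

*(b) $\zeta/n$ is a threshold of $\mathcal F_n$.*

*This holds even if all outputs $Y_i$ lie in $[0,1]$.*

The main theorem of [12] asserts constant thresholds for $\mathcal F_1,\mathcal F_2,\mathcal F'_2,\mathcal G_2$. For $\mathcal F_{n+2}$, $\mathcal F'_{n+2}$ and $\mathcal G_{n+2}$ it asserts thresholds of order $n^{-3/2}d^{-1/2}$, $n^{-3/2}d^{-3/2}$ and $n^{-5/2}d^{-1/2}$, respectively. All of these follow, since $\zeta/(n+2)\ge(\zeta/3)n^{-3/2}$ and lowering a threshold only makes training harder.

The idea of the proof is as follows. We draw a graph of bounded degree in $R^d$, and ask for output 1 at its vertices and output 0 at the midpoints of its edges. A monotone node can be larger at a vertex than at all the surrounding midpoints only if its linear form has a strict local maximum there. The nodes are nonnegative, so they cannot cancel one another. A good fit therefore needs many strict local maxima, and the strict local maxima of a linear form are an independent set.

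Section 2 describes earlier work and the ideas we borrow. Section 3 states the one result we use without proof. Section 4 proves the Main Theorem in full, and Section 5 contains remarks.

**Notation.** For a graph $G$ on $\{1,\dots,N\}$, we write $\alpha$ for the largest size of an independent set. The $v$-th unit vector of $R^N$ is $\chi_v$, and the $v$-th coordinate of a vector $a$ is $a(v)$.

## 2 Previous works

Blum and Rivest [5] reduced hypergraph 2-coloring to exact training, representing vertices by unit vectors. Jones [10] obtained hardness for monotone Lipschitz sigmoids in the $l_\infty$ norm. Vu [12] treats $\mathcal F_2$ by combining the Blum–Rivest reduction with an inapproximability theorem for hypergraph coloring. For larger networks he outlines a second stage, in which special points of high multiplicity control all but two nodes and the two-node proof is then adapted. Our proof has no coloring step and no second stage, and it never has to determine how the individual nodes behave.

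Dimension-free bounds are known for related problems. Bartlett and Ben-David [3] prove them for misclassification by threshold networks, and for squared error with a sigmoid output node. Their bounds are inverse polynomials in the number of nodes. DasGupta and Hammer [6] give further results on classification. For a single half space, which is essentially the case $\mathcal F_1$, see Amaldi and Kann [2] and Ben-David, Eiron and Long [4]. The link between independent sets and systems of linear inequalities already appears in [2]. Goel, Klivans, Manurangsi and Reichman [8] reduce coloring to training sums of ReLU nodes.

The gadget closest to ours is that of Froese, Hertrich and Niedermeier [7]. To prove parameterized hardness for one ReLU, they use points in convex position with output 1 and repeated midpoints with output 0. Isolating one of the points $(j,j^2)$ by an affine function is also a standard device; see, for example, [11]. What we add is the product of a graph with a polygon, together with inequality (1) below, which handles all the nodes at once.

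## 3 An NP-hard problem

**Theorem 3.1.** *There is a constant $0<\delta<1$ for which the following is NP-hard: given a graph of maximum degree at most 3, find an independent set with at least $(1-\delta)\alpha$ vertices.*

This is a standard consequence of the PCP theorem [9]; see Alimonti and Kann [1]. The greedy algorithm shows that $\alpha\ge N/4$ in such a graph.

Any constant degree bound would serve, with other constants in Section 4. In particular, we could start where [12] does, from MAX 3-SAT with at most five occurrences of each literal. Take a vertex for each occurrence of a literal, and join two occurrences if they share a clause or contradict each other. The degrees are at most 7, and independent sets correspond to sets of simultaneously satisfiable clauses. Thus we need no deeper input than Vu does.

## 4 Proof of the Main Theorem

Fix $t=\lceil 24/\delta\rceil$ and $\zeta=1/(18t^2)$. Let $\mathcal F$ be any of $\mathcal F'_n$, $\mathcal G_n$ and $n\mathcal F_n=\{nf: f\in\mathcal F_n\}$. We show that $\zeta$ is a threshold of $\mathcal F$, using only the outputs 0 and 1. This gives (a). It also gives (b), because dividing the networks and the outputs by $n$ divides relative errors by $n$.

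Let $G$ be a graph on $\{1,\dots,N\}$ of maximum degree at most 3. The points $q_j=(j,j^2)$, $1\le j\le n$, are the corners of a convex polygon (a point if $n=1$, a segment if $n=2$). Set

$$P=\{(\chi_v,q_j): 1\le v\le N,\ 1\le j\le n\}\subset R^{N+2}.$$

The *neighbors* of $(\chi_v,q_j)$ are obtained either by replacing $v$ with an adjacent vertex of $G$, or by replacing $q_j$ with an adjacent corner. Each point has at most five neighbors.

The data set consists of one *block* for each $p\in P$. The block contains

- one copy of $(p,\,1)$;
- $t$ copies of $\big(\frac{p+p'}2,\,0\big)$ for each neighbor $p'$ of $p$.

Hence $nN\le M\le 6tnN$.

**Claim 1.** *$Me_{\mathcal F}^2\le nN-n\alpha$. In particular, $e_{\mathcal F}\le1$.*

*Proof.* Take an independent set $I$ of size $\alpha$. For $1\le j\le n$, define an affine function on $R^N\times R\times R$ by

$$L_j(x,y,z)=\sum_{v\in I}x(v)-(z-2jy+j^2).$$

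At $(\chi_v,q_k)$ the bracket equals $(k-j)^2$. So $L_j$ is 1 there if $v\in I$ and $k=j$, and is at most 0 otherwise. No two neighbors both have value 1, so $L_j\le1/2$ at every midpoint in the data set.

It follows that $\sum_j\mathrm{step}(L_j-3/4)$ equals 1 at $n\alpha$ points of $P$ and vanishes at all other inputs. Its total squared error is $nN-n\alpha$. This network belongs to $n\mathcal F_n$ and to $\mathcal F'_n$. On the data set it is also the limit, as $\lambda\to\infty$, of the networks $\sum_j\phi_j(\lambda(L_j-3/4))\in\mathcal G_n$. ∎

For $a\in R^{N+2}$, let

$$I(a)=\{v: a(v)>a(u)\text{ for every }u\text{ adjacent to }v\text{ in }G\}.$$

This is an independent set of $G$. Call $p\in P$ a *peak* of $a$ if $a\cdot p>a\cdot p'$ for every neighbor $p'$ of $p$.

**Claim 2.** *The vector $a$ has at most $|I(a)|$ peaks.*

*Proof.* Write $a\cdot(\chi_v,q_j)=a(v)+\ell(q_j)$ with $\ell$ linear. If $(\chi_v,q_j)$ is a peak, then $v\in I(a)$, and $\ell$ strictly decreases along the sides leaving $q_j$. The polygon lies in the cone spanned by these sides at $q_j$, so $q_j$ is the unique maximizer of $\ell$ on the polygon. Hence all peaks of $a$ have the same $j$. ∎

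**Claim 3.** *Let $f\in\mathcal F$ have weight vectors $a_1,\dots,a_n$. If $p\in P$ is a peak of none of them, then the total squared error of $f$ on the block of $p$ is at least $1-5/t$.*

*Proof.* Write $f=h_1+\dots+h_n$, where $h_i(x)$ is a nonnegative, nondecreasing function of $a_i\cdot x$. Let $m$ range over the at most five distinct midpoints in the block. For each $i$, some neighbor $p'$ satisfies $a_i\cdot p'\ge a_i\cdot p$. Therefore $h_i(p)\le h_i(\frac{p+p'}2)\le\sum_m h_i(m)$. Summing over $i$ gives

$$f(p)\le\sum_m f(m).\tag{1}$$

Since $ts^2-2s\ge-1/t$ for all real $s$, the error on the block is

$$(1-f(p))^2+t\sum_m f(m)^2\ \ge\ 1+\sum_m\big(tf(m)^2-2f(m)\big)\ \ge\ 1-\frac5t.\qquad∎$$

Now suppose that a training algorithm returns $f\in\mathcal F$ with relative error below $\zeta$. Output the largest of the independent sets $I(a_1),\dots,I(a_n)$, and let $\beta$ be its size. This requires only comparisons between weights; no sigmoid is evaluated.

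By Claim 2, Claim 3 applies to at least $nN-n\beta$ blocks. Together with Claim 1, this yields

$$nN-n\beta-\frac{5nN}t\ \le\ M\|E_f\|^2\ \le\ M(e_{\mathcal F}^2+3\zeta)\ \le\ nN-n\alpha+\frac{nN}t.$$

The middle step uses $e_{\mathcal F},\zeta\le1$, and the last uses $3\zeta M\le 18\zeta tnN=nN/t$. Since $N\le4\alpha$,

$$\beta\ \ge\ \alpha-\frac{6N}t\ \ge\ \Big(1-\frac{24}t\Big)\alpha\ \ge\ (1-\delta)\alpha.$$

We have solved the problem of Theorem 3.1 with one call to the training algorithm and polynomial additional time. Q.E.D.

## 5 Remarks and open problems

- Suppose the output weights in $\mathcal F'_n$ or $\mathcal G_n$ must sum to 1. After multiplication by $n$, the restricted class still contains the networks used in Claim 1. So $\zeta/n$ is a threshold. The inputs can also be placed in the unit cube by dividing their last two coordinates by $n^2$.

- The factor $1/n$ in (b) disappears if the constant outputs $\pm t$ are allowed. For each vertex $v$, take the data point $(\chi_v,t)$, and one point $(\frac{\chi_u+\chi_v}2,-t)$ for each $u$ adjacent to $v$. Then $M\le4N$. Put
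$$\Lambda(f)=\sum_v\Big(f(\chi_v)-\sum_{u\text{ adjacent to }v}f\big(\tfrac{\chi_u+\chi_v}2\big)\Big),$$
so that $M\|E_f\|^2=Mt^2-2t\Lambda(f)+\sum_i f(X_i)^2$. For a step node with weight vector $a$, the term of $v$ in $\Lambda$ is at most 1, and it is at most 0 unless $v\in I(a)$. By averaging, every $f\in\mathcal F_n$ has $\Lambda(f)\le\beta=\max_i|I(a_i)|$, and hence $M\|E_f\|^2\ge Mt^2-2t\beta$. On the other hand, averaging $n$ copies of $\mathrm{step}(\sum_{v\in I}x(v)-3/4)$, with $I$ a largest independent set, gives $Me_{\mathcal F_n}^2\le Mt^2-2t\alpha+\alpha$. In particular $e_{\mathcal F_n}\le t$. Relative error below $\zeta$ now gives $\|E_f\|^2\le e_{\mathcal F_n}^2+3t\zeta$, and so $\beta\ge\alpha-\alpha/(2t)-6\zeta N\ge(1-\delta)\alpha$. Thus all three classes have a threshold independent of both $n$ and $d$.

- Our data sets do not in general admit a perfect fit, and neither Vu's main theorem nor ours requires one. For $\mathcal F_1$ this is unavoidable unless P = NP, since a perfect fit, when it exists, can be found by linear programming.

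- Inequality (1) relies on the positivity of the output weights. We leave open whether a comparably short argument gives a threshold independent of $n$ and $d$ for weights of both signs, with outputs in $[0,1]$.
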